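\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mP}{\mathcal{P}}
\DeclareMathOperator{\var}{var}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{defn}[thm]{Definition}

\begin{document}
\begin{frontmatter}

\title{A Sharp Dimension Threshold for Forecasting Nonlinear Time Series from an Arbitrary Scalar Observable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
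Kernel analog forecasting converges to a conditional expectation, so its ultimate accuracy is set by the information available at forecast initialization. This paper studies that accuracy when the information consists of a scalar signal and its first $m-1$ time derivatives. For every measure-preserving flow and every observable that is smooth along it, there is a threshold at the dimension $D$ of the signal. If $m>D$, the signal almost surely obeys a closed differential equation of order $m$, and an analytic signal is predicted without error at all lead times. If $m<D$, the data have a density, and under mixing dynamics the optimal forecast converges in norm to the climatological mean. The dimension thresholds previously known in embedding theory require a generic observable. No genericity is assumed here, nor any hyperbolicity. The proof treats time as the parameter in a nonlinear projection theorem, which is derived from a bilinear estimate and a minimum principle for information at anisotropic resolutions. Exponential rates and non-stationary signals are also treated. For the first coordinate of the Lorenz 63 system, three derivative coordinates give perfect forecasts, while two lose all skill.
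\end{abstract}

\end{frontmatter}

\section{Introduction}

A statistical forecast cannot be better than the data that initialize it. Alexander and Giannakis \cite{AG} showed that kernel analog forecasting (KAF) \cite{ZG} converges, in the limit of large data, to the conditional expectation $\BE[U^\tau Y\mid X]$ of the evolved response $U^\tau Y$ given the observed covariate $X$. What remains is an intrinsic error that no method can reduce. Their analysis leaves open when this error vanishes, and when it grows to the full variance of $Y$. They prove that under mixing the conditional expectation converges weakly to the mean of $Y$. Weak convergence cannot distinguish the two cases, since it also holds under full observations, when the forecast is perfect.

The usual source of answers is embedding theory, in which a scalar signal is augmented by its derivatives or delays \cite{Packard,Takens,SYC}. Schroer et al.\ \cite{SSOY} conjectured that almost sure prediction is possible once the number of coordinates exceeds the dimension of the invariant measure. Bara\'nski, Gutman, and \'Spiewak proved this for delay coordinates and Hausdorff dimension \cite{BGS1,BGS2}, and showed that with fewer coordinates the one-step error is positive \cite{BGS3}. These theorems concern generic or prevalent observables. They give no information about a prescribed quantity, such as a temperature or a coordinate of the Lorenz 63 (L63) system. For analytic systems, the genericity can be moved to the sampling times \cite{Sontag}. The long-time problem below the threshold was raised by Wormell \cite{Wormell} under the name conditional mixing, with proofs for classes of baker's maps and conservative Anosov maps.

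The main contribution of this paper is a threshold that holds for every observable. Let $x(t)$ be a signal with bounded derivatives of all orders, generated by any measure-preserving flow. Let $X_m=(x,\dot x,\ldots,x^{(m-1)})$, and let $D$ be the supremum over $\ell$ of the lower local dimension of the law of $X_\ell$. For a smooth ergodic system, $D$ is at most the dimension of the invariant measure, with equality under a standard rank condition. We prove the following.
\begin{itemize}
\item If $m>D$, every derivative of $x$ is almost surely a function of $X_m$. If the signal is analytic, so is its entire future.
\item If $m<D$, then $X_m$ has a density. If the flow is also mixing, the intrinsic error of every square-integrable response tends to its full variance.
\end{itemize}

Time takes over the role usually played by perturbations of the observable. The maps $X_m\circ\Phi^t$ form a one-parameter family, and they all have the same law, so a statement about almost every $t$ becomes a statement about $X_m$. Ledrappier and Lindenstrauss \cite{LL} used flow invariance in this way for geodesic flows on surfaces. Our family is a nonlinear analog of the restricted projections onto osculating spaces of a curve. For those linear projections, preservation of dimension is due to Gan, Guo, and Wang \cite{GGW}, and absolute continuity in all dimensions to Jeon and Oh \cite{JO}, in both cases by Fourier decoupling. See \cite{Wolff,Zahl} for related results on families of plane curves. Forecasting requires a nonlinear statement that is uniform over all bounded reweightings of the measure. We prove such a statement directly, without decoupling.

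Several ingredients have precedents. De Philippis et al.\ \cite{DPM} showed that a measure on a Carnot group must be absolutely continuous if it decomposes into horizontal curves in enough directions. Proposition~\ref{propBroad} is a finite-scale counterpart of that principle for jets. Its proof adapts Guth's induction on scales \cite{Guth}, and the notion of a broad point comes from \cite{BG}. A different bilinear Kakeya inequality in the Heisenberg group appears in \cite{Galanos}. Lipschitz submodular functions describing a configuration at all anisotropic scales were used by Cohen, Pohoata, and Zakharov \cite{CPZ}. Removing a small mass before an $L^2$ estimate follows \cite{GIOW}. The step that joins these ingredients is the minimum principle in Lemma~\ref{lemProfile}.

Section~\ref{secFrame} sets up the forecasting problem. Section~\ref{secError} analyzes the two sides of the threshold and ends with the main result, Theorem~\ref{thmMain}. Section~\ref{secExt} treats rates, delay coordinates, and non-stationary signals. Examples are given in Section~\ref{secApps} and concluding remarks in Section~\ref{secConc}. The bilinear estimate is proved in \ref{app}.

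\section{\label{secFrame}Forecasting from derivative coordinates}

\subsection{Mathematical background}

\paragraph*{Dynamical system and signal}
Let $(\Omega,\mathcal F,\mu)$ be a standard probability space, and let $\Phi^t$, $t\in\BR$, be a jointly measurable, measure-preserving flow on it. The Koopman operators $U^tY=Y\circ\Phi^t$ form a strongly continuous group of isometries of $L^1(\mu)$ and of $L^2(\mu)$.

\begin{defn}[smooth observable]
A measurable function $h:\Omega\to\BR$ is \emph{smooth along the flow} if every signal $x_\omega(t)=h(\Phi^t\omega)$ is $C^\infty$ and $\sup_{\omega,t}|x_\omega^{(j)}(t)|<\infty$ for each $j\ge0$. It is \emph{analytic along the flow} if, in addition, every signal is real analytic.
\end{defn}

If $\Omega$ is a compact invariant set of a smooth (analytic) vector field, every smooth (analytic) function has this property.

\paragraph*{Intrinsic error}
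For $m\ge1$, the covariate is
\[
X_m(\omega)=\bigl(x_\omega(0),x_\omega'(0),\ldots,x_\omega^{(m-1)}(0)\bigr)\in\BR^m .
\]
We write $\mu_m$ for its law, and $\Pi_m$ for conditional expectation given $X_m$. As in \cite{AG}, a response $Y\in L^2(\mu)$ has a regression function $Z_\tau\in L^2(\mu_m)$ and an intrinsic error $\sigma_{\tau,m}$ at lead time $\tau$, defined by
\[
Z_\tau\circ X_m=\Pi_mU^\tau Y,\qquad
\sigma_{\tau,m}=\min_{f\in L^2(\mu_m)}\|f\circ X_m-U^\tau Y\|_{L^2(\mu)}^2=\var Y-\|Z_\tau-\BE Y\|^2_{L^2(\mu_m)}.
\]

\subsection{Signal dimension}

For a measure $\nu$ on a metric space, let $\underline d(\nu,z)=\liminf_{r\to0}\log\nu(\mathbb B(z,r))/\log r$ be its lower local dimension at $z$.

\begin{defn}[signal dimension]
Set $D_\ell(\omega)=\underline d(\mu_\ell,X_\ell(\omega))$, which is nondecreasing in $\ell$. The \emph{signal dimension} is $D(\omega)=\sup_\ell D_\ell(\omega)\in[0,\infty]$.
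\end{defn}

This quantity depends only on the observed process. For smooth systems, it compares with the usual dimension as follows.

\begin{lem}\label{lemDim}
Let $\mu$ be a compactly supported ergodic measure of a smooth flow on a manifold, and let $h$ be smooth. Then $D\le\dim_H\mu$ a.e. Equality holds under the following rank condition: at $\mu$-a.e.\ point, some $X_\ell$ is an immersion.
\end{lem}

\begin{proof}
The function $\underline d(\mu,\cdot)$ is invariant, so it equals $\dim_H\mu$ a.e. Since $X_\ell$ is locally Lipschitz, $D_\ell\le\underline d(\mu,\cdot)$. Under the rank condition, a set of full measure is covered by countably many open sets $O$, on each of which some $X_\ell$ is bi-Lipschitz. The image of $\mu|_O$ has lower local dimension $\dim_H\mu$ a.e., and it is absolutely continuous with respect to $\mu_\ell$. The Besicovitch differentiation theorem then gives $D_\ell=\dim_H\mu$ a.e.\ on $O$.
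\end{proof}

\subsection{\label{secCells}Information at anisotropic resolutions}

\paragraph*{Cells}
Fix an integer $N\ge m$. Multiply $h$ by a constant so that $|x_\omega^{(j)}|<1/2$ for $j\le N+1$. This changes neither $\Pi_m$ nor $D$. Let $\BP$ be the product of Lebesgue measure on $[0,1)$ with $\mu$, and let $J(t,\omega)=(x^{(j)}_\omega(t))_{j=0}^N$ be the jet of the signal.

Given a vector $\bb=(b_0,\ldots,b_N)$ of nonnegative integers, divide $[-1/2,1/2)^{N+1}$ into half-open boxes with sides $2^{-b_j}$, called $\bb$-\emph{cells}. Define
\[
p_\bb(t,\omega)=\mu\{\omega': J(t,\omega')\text{ and }J(t,\omega)\text{ lie in the same $\bb$-cell}\},\qquad H(\bb)=-\log_2p_\bb(t,\omega).
\]
Thus $H(\bb)$ is the information gained by measuring each $x^{(j)}$ to $b_j$ binary digits. It is nondecreasing in $\bb$, and $H(0)=0$. We write $p^*_\bb$ for the corresponding mass of the cell dilated by 3 about its center.

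The \emph{gaps} of $\bb$ are $a_j=b_j-b_{j+1}$, $0\le j\le N$, where $b_{N+1}=0$. Short vectors are padded with zeros, $\be_k$ is the unit vector with index $k$, and $|\bb|=\sum_j|b_j|$. The symbols $\le$, $\vee$, $\wedge$ are understood coordinatewise. We will often use
\[
\one_k=(\underbrace{1,\ldots,1}_k),\qquad \bd_k=(k,k-1,\ldots,1),\qquad Q_k=|\bd_k|=k(k+1)/2 .
\]

\begin{lem}\label{lemBasic}
\begin{enumerate}[(i),wide]
\item Suppose that all gaps of $\bb$ are at most $a$, that $|t-t'|\le2^{-a}$, and that $M\ge1$. If two jets differ by at most $M2^{-b_j}$ in each coordinate $j$ at time $t$, they differ by at most $eM2^{-b_j}$ at time $t'$. Moreover, $\int p_\bb(t,\cdot)/p_\bb(t',\cdot)\,d\mu\le7^{N+1}$.
\item For all $\bb$ and $\bb'$,
\[
\BE\frac{p_{\bb\wedge\bb'}}{p_{\bb'}}\le2^{|\bb'-\bb\wedge\bb'|},\qquad
\BE\frac{p_\bb\, p_{\bb'}}{p_{\bb\vee\bb'}\,p_{\bb\wedge\bb'}}\le1,\qquad
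\BE\frac{p^*_\bb}{p_\bb}\le3^{N+1}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The first assertion is Taylor's formula, since derivatives of order $N+1$ differ by at most $1=2^{-b_{N+1}}$. If each set $P$ of one finite partition meets at most $n$ sets $P'$ of another, then $\sum\mu(P\cap P')\mu(P)/\mu(P')\le n$. This gives the second assertion of (i) and the first of (ii). The second expectation in (ii) is at most $\sum_S\sum_{P,P'\subset S}\mu(P)\mu(P')/\mu(S)=1$, where $P$, $P'$, $S$ are the sets of states in the cells of $\bb$, $\bb'$, $\bb\wedge\bb'$. The last bound holds because a point lies in at most $3^{N+1}$ dilated cells.
\end{proof}

\paragraph*{Taylor polynomials}
Let $\mP_k$ be the space of polynomials of degree less than $k$, identified with $\BR^k$ through their derivatives at 0. Let $T_ty\in\mP_k$ be the Taylor polynomial of a function $y$ at $t$, and let $\Gamma(t)\in\mP_k$ be the polynomial $u\mapsto(u^k-(u-t)^k)/k!$. Then $\frac{d}{dt}T_ty=y^{(k)}(t)\Gamma'(t)$. Hence, if $|y^{(k)}-v|\le\rho$ on $[0,1]$ for a constant $v$,
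\begin{equation}\label{eqTaylor}
T_ty=T_0y+v\Gamma(t)+O(\rho),\qquad 0\le t\le1 .
\end{equation}
The coordinates of $\Gamma(t)$ are nonzero multiples of $t^k,\ldots,t$. Van der Corput's estimate for curves of finite type \cite[Chapter~VIII]{Stein} therefore gives
\begin{equation}\label{eqVdC}
\Bigl|\int_0^1e^{i\xi\cdot\Gamma(t)}\,dt\Bigr|\le C_k(1+|\xi|)^{-1/k},\qquad\xi\in\BR^k.
\end{equation}

\section{\label{secError}Error analysis and the dimension threshold}

Both sides of the threshold come from one fact: if the first $k$ coordinates of the jet leave the next one undetermined, then they are locally spread out like Lebesgue measure. Section~\ref{secBroad} makes this quantitative. Section~\ref{secAbove} applies it above the dimension, and Sections~\ref{secProfile} and~\ref{secSmooth} below it. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{\label{secBroad}Broad points}

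A tuple $(\bb,k,\Delta,s)$ of integers is \emph{admissible} if $1\le k\le N$, $1\le\Delta\le s$, and
\[
a_0=\cdots=a_{k-1},\qquad 0\le a_j\le a_0-(N+2)s\quad(k\le j\le N).
\]
A point $(t,\omega)$ is \emph{broad} for $(\bb,k,\Delta)$ if, among the states $\omega'$ that share its $\bb$-cell at time $t$, those with
\[
|x^{(k)}_{\omega'}(t)-x^{(k)}_\omega(t)|>2^{-b_k-\Delta}
\]
have measure at least $p_\bb(t,\omega)/3$.

\begin{prop}\label{propBroad}
There are $C_1,\eta>0$, depending only on $N$, such that for every admissible tuple and every $A\ge1$,
\[
\BP\bigl\{(t,\omega)\text{ is broad for }(\bb,k,\Delta)\text{ and }p_\bb\ge A\,2^{-sQ_k}p_{\bb-s\bd_k}\bigr\}\le2^{C_1\sqrt{\Delta s}}A^{-\eta}.
\]
\end{prop}

Here $2^{-sQ_k}$ is the ratio of the volumes of the two cells, so $A$ measures an increase in density.

\begin{proof}
The proof is given in \ref{appBroad}.
\end{proof}

\subsection{\label{secAbove}Closure above the dimension}

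\begin{prop}\label{propClosure}
For $\mu_m$-a.e.\ $z$ with $\underline d(\mu_m,z)<m$, the conditional law of $x^{(m)}_\omega(0)$ given $X_m=z$ is a point mass.
\end{prop}

\begin{proof}
Take $N=m$. Let $E\subset\Omega$ consist of the states $\omega$ for which the conditional law given $X_m(\omega)$ assigns mass at most $1/2$ to the value $x_\omega^{(m)}(0)$. If a conditional law is not a point mass, $E$ has positive conditional probability. It thus suffices to show that $D_m\ge m$ a.e.\ on $E$.

Consider a $\BP$-typical point with $\Phi^t\omega\in E$. For some $\Delta$, the dyadic interval of length $2^{-\Delta}$ containing $x_\omega^{(m)}(t)$ and its two neighbors have total conditional mass less than $2/3$. As $a\to\infty$, the $a\bd_m$-cells form a filtration that generates the first $m$ coordinates. By martingale convergence, $(t,\omega)$ is broad for $(a\bd_m,m,\Delta)$ for all large $a$.

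Apply Proposition~\ref{propBroad} with $s=\lfloor a/(m+2)\rfloor$ and $A=2^{\epsilon a}$. For each fixed $\Delta$ and $\epsilon>0$, its bound is summable in $a$. By the Borel--Cantelli lemma, the deficit $\Psi(a)=aQ_m-H(a\bd_m)$ satisfies
\[
\Psi(a)\le\Psi(a-s)+\epsilon a
\]
for all large $a$. Iteration gives $\Psi(a)\le(m+3)\epsilon a+O(1)$, so $H(a\bd_m)\ge aQ_m-o(a)$. Lemma~\ref{lemBasic}(ii) and Borel--Cantelli now give
\[
H(a\one_m)\ge H(a\bd_m)-a(Q_m-m)-o(a)\ge am-o(a),
\]
and then $p^*_{a\one_m}\le2^{-am+o(a)}$. The dilated cell contains the ball of radius $2^{-a}$ about the jet. Hence $D_m(\Phi^t\omega)\ge m$, and invariance of $\mu$ finishes the proof.
\end{proof}

\subsection{\label{secProfile}A minimum principle for information profiles}

In this subsection and the next, fix an integer $\ell>m$ and $\alpha\in(0,1)$. Choose $N\ge\ell$ so that
\begin{equation}\label{eqN}
(m+2\alpha)(1-\ell/N)\ge m+3\alpha/2 .
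\end{equation}
Constants may depend on these choices. The dimension hypothesis will enter through
\[
\Theta(u)=\BP\{H(b\one_\ell)<(m+2\alpha)b\text{ for some integer }b\ge u\}.
\]
This function is nonincreasing, and its limit as $u\to\infty$ is at most $\mu\{D_\ell\le m+2\alpha\}$.

\paragraph*{Regular points}
For a positive integer $B$, let $t_B=2^{-B}\lfloor2^Bt\rfloor$. Call $(t,\omega)$ \emph{$(\epsilon,B)$-regular} if the following conditions hold whenever the integer parameters in them are at most $B/\epsilon$:
\begin{enumerate}[(R1)]
\item $H(\bb')-H(\bb)\le|\bb'-\bb|+\epsilon B$ for $\bb\le\bb'$.
\item $H(\bb\vee\bb')+H(\bb\wedge\bb')\le H(\bb)+H(\bb')+\epsilon B$.
\item For each admissible tuple, either $H(\bb+\Delta\be_k)-H(\bb)\le\epsilon B$, or
\[
H(\bb)-H(\bb-s\bd_k)\ge sQ_k-(C_1/\eta)\sqrt{\Delta s}-\epsilon B .
\]
\item $H(b\one_\ell)\ge(m+2\alpha)b$ for $b\ge\epsilon B$.
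\item If all gaps of $\bb$ are at most $B$, the values of $H(\bb)$ at $(t,\omega)$ and $(t_B,\omega)$ differ by at most $\epsilon B$.
\end{enumerate}
By Lemma~\ref{lemBasic} and Markov's inequality, each instance of (R1), (R2), or (R5) fails with probability $O(2^{-\epsilon B})$. For (R3), broad points are handled by Proposition~\ref{propBroad}. At all other points $p_\bb\le\frac32p^*_{\bb+\Delta\be_k}$, so the first alternative holds outside a set of probability $O(2^{-\epsilon B})$. The number of instances is polynomial in $B$. Thus, for each fixed $\epsilon$,
\begin{equation}\label{eqRegular}
\BP\{(t,\omega)\text{ fails to be $(\epsilon,B)$-regular for some }B\ge B_0\}\le\Theta(\epsilon B_0)+C2^{-cB_0}.
\end{equation}

\paragraph*{Profiles}
Take a sequence of $(\epsilon_i,B_i)$-regular points with $\epsilon_i\to0$ and $B_i\to\infty$. The corresponding functions $\bb\mapsto H(\lfloor B_i\bb\rfloor)/B_i$ on $[0,\infty)^{N+1}$ are monotone, and by (R1) they are Lipschitz on bounded sets up to a vanishing error. A subsequence therefore converges locally uniformly. We call any such limit $G$ a \emph{profile}. It has the following properties:
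\begin{enumerate}[(P1)]
\item $G(0)=0$, and $0\le G(\bb')-G(\bb)\le|\bb'-\bb|$ for $\bb\le\bb'$.
\item $G(\bb\vee\bb')+G(\bb\wedge\bb')\le G(\bb)+G(\bb')$.
\item Let $1\le k\le N$, and suppose that $a_0=\cdots=a_{k-1}>a_j\ge0$ for all $j\ge k$. If $G(\bb+\Delta\be_k)>G(\bb)$ for all small $\Delta>0$, then $G(\bb)-G(\bb-s\bd_k)=sQ_k$ for all small $s>0$.
\item $G(b\one_\ell)\ge(m+2\alpha)b$ for $b\ge0$.
\end{enumerate}
Only (P3) needs explanation. Take $0<\Delta\le s$ with $(N+2)s<a_0-\max_{j\ge k}a_j$. Multiplying the gaps, $\Delta$, and $s$ by $B_i$ and rounding down gives an admissible tuple for large $i$. The first alternative in (R3) eventually fails, so $G(\bb)-G(\bb-s\bd_k)\ge sQ_k-(C_1/\eta)\sqrt{\Delta s}$. Now let $\Delta\to0$ and use (P1).

The next lemma converts (P4), which concerns a long jet, into exact information about its first $m$ coordinates. For $\bc\in[0,\infty)^m$, write $(\bc,u)$ for $\bc+u\be_m$. Put $L=3(m+1)/\alpha$.

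\begin{lem}\label{lemProfile}
Let $G$ be a profile and $u>0$. There is a number $\phi_u\ge\alpha u$ such that
\[
G(\bc,u)=|\bc|+\phi_u\qquad\text{whenever }\min_jc_j\ge Lu .
\]
\end{lem}

\begin{proof}
\emph{Step 1: a lower bound.} Let $\mathcal C$ be the cone of vectors whose gaps satisfy $a_0\ge a_1\ge\cdots\ge a_N\ge0$. We claim that
\begin{equation}\label{eqLower}
G(\bb)\ge b_0+\cdots+b_{m-1}+\alpha b_m,\qquad\bb\in\mathcal C .
\end{equation}
For $0<\delta<\alpha/(2N)$, define weights $w_j=1-\delta$ for $j<m$, $w_m=\alpha$, and $w_j=\delta$ for $j>m$. They lie strictly between 0 and 1, and their sum is at most $m+3\alpha/2$. Fix $M>0$, and let $\bb$ minimize $G(\bb)-\bw\cdot\bb$ on the compact set $\mathcal C\cap\{b_0\le M\}$.

Suppose that the gaps of $\bb$ are not all equal, and let $k\ge1$ be the first index with $a_k<a_0$. Adding $\Delta\be_k$ lowers $a_{k-1}$, raises $a_k$, and leaves $b_0$ unchanged. Subtracting $s\bd_k$ lowers each of the first $k$ gaps by $s$. For small $\Delta,s>0$, both operations stay in the compact set. Minimality gives
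\[
G(\bb+\Delta\be_k)-G(\bb)\ge w_k\Delta>0,\qquad
G(\bb)-G(\bb-s\bd_k)\le s\,\bw\cdot\bd_k<sQ_k ,
\]
which contradicts (P3).

So all gaps are equal, and $b_{\ell-1}\ge(1-\ell/N)b_0$. By (P1), (P4), and \eqref{eqN},
\[
G(\bb)\ge G(b_{\ell-1}\one_\ell)\ge(m+3\alpha/2)b_0\ge\bw\cdot\bb .
\]
The minimum is therefore nonnegative. Letting $M\to\infty$ and $\delta\to0$ proves \eqref{eqLower}.

\emph{Step 2: constancy.} Set
\[
\bb(a,v)=a\bd_m+v\one_{m+1},\qquad\phi(a,v)=G(\bb(a,v))-aQ_m-mv .
\]
For $a\ge v$, \eqref{eqLower} and (P1) give $\alpha v\le\phi(a,v)\le v$. Fix $A>Lu$, and let $v$ minimize $\phi(A,v)-\alpha v/2$ on $[u,3u/\alpha]$. This function is less than $u$ at the left endpoint and at least $3u/2$ at the right endpoint. Hence $v<3u/\alpha$, and $\phi(A,v+\Delta)>\phi(A,v)$ for small $\Delta>0$. For every $a\le A$, (P2) and then (P1) give
\[
G(\bb(a,v)+\Delta\be_m)-G(\bb(a,v))\ge G(\bb(A,v)+\Delta\be_m)-G(\bb(A,v))\ge\phi(A,v+\Delta)-\phi(A,v)>0 .
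\]
By (P3) with $k=m$, the continuous function $\phi(\cdot,v)$ is constant on a left neighborhood of each $a\in(v,A]$. It is therefore constant on $[v,A]$.

Let $\bc^-$ and $\bc^+$ consist of the first $m$ coordinates of $\bb(v,v)$ and $\bb(A,v)$. We have shown that $G(\bc^+,v)-G(\bc^-,v)=|\bc^+-\bc^-|$. Since $u\le v$, (P2) and (P1) give the same equality with $u$ in place of $v$. By (P1), $G(\bc,u)-|\bc|$ is then constant for $\bc^-\le\bc\le\bc^+$. The entries of $\bc^-$ are at most $Lu$, those of $\bc^+$ are at least $A$, and $A$ is arbitrarily large. This proves constancy. Evaluating at $\bb(Lu,u)$ shows that the constant is at least $\alpha u$.
\end{proof}

We use the lemma at a single choice of scales. Put
\[
\kappa=\kappa_B=\lfloor B/(4L)\rfloor,\qquad R=2^{\kappa},\qquad\bc=B\bd_m,\qquad\zeta=\alpha/(4m).
\]
Call a point \emph{good at level $B$} if
\begin{equation}\label{eqGood}
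p_{(\bc+4\kappa\one_m,\,4\kappa)}\le R^{\zeta-4m}\,p_{(\bc,\,4\kappa)}
\qquad\text{and}\qquad
p_{(\bc,\,\kappa)}\le R^{-2\zeta}\,p_{(\bc,\,0)} .
\end{equation}
Within a $\bc$-cell, the first inequality says that the signals with a given $m$-th derivative are almost uniformly spread. The second says that the $m$-th derivative is not concentrated.

\begin{lem}\label{lemGood}
There are $\epsilon>0$ and $B_*$ such that, if $B\ge B_*$ and $(t,\omega)$ is $(\epsilon,B)$-regular, then $(t_B,\omega)$ is good at level $B$.
\end{lem}

\begin{proof}
Otherwise, a sequence of counterexamples with $\epsilon_i\to0$ and $B_i\to\infty$ yields a profile $G$. With $u=1/(4L)$, Lemma~\ref{lemProfile} and (P1) give
\[
G(\bd_m+4u\one_m,4u)-G(\bd_m,4u)=4mu,\qquad G(\bd_m,u)-G(\bd_m,0)\ge\alpha u .
\]
Since $0<2\zeta<\alpha$, both inequalities in \eqref{eqGood} eventually hold at $(t,\omega)$ along the subsequence, with a factor $2^{cB_i}$ to spare. The four vectors in \eqref{eqGood} have gaps at most $B_i$. So (R5) transfers the inequalities to $(t_{B_i},\omega)$, a contradiction.
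\end{proof}

\subsection{\label{secSmooth}Uniform smoothing below the dimension}

Fix a Schwartz function $\varphi$ on $\BR^m$ whose Fourier transform $\hat\varphi(\xi)=\int\varphi(z)e^{-i\xi\cdot z}dz$ equals 1 on the unit ball. Let $\varphi_B$ be its $L^1$-normalized dilate with length scale $2^{-(m-j)B-2\kappa_B}$ in coordinate $j=0,\ldots,m-1$. For a measurable $F:\Omega\to\mathbb C$, let $\lambda^F_t$ be the image of $F\mu$ under $\omega\mapsto(x_\omega^{(j)}(t))_{j<m}$. We write $\|\cdot\|$ for the total variation norm.

\begin{prop}\label{propSmooth}
There are $\epsilon,c,C>0$ such that, for every $B_0\ge1$ and every $F$ with $|F|\le1$,
\[
\int_0^1\|\lambda^F_t-\varphi_{B_0}*\lambda^F_t\|\,dt\le2\|\varphi\|_1\Theta(\epsilon B_0)+C2^{-cB_0}.
\]
\end{prop}

\begin{proof}
Take $\epsilon$ from Lemma~\ref{lemGood}. We may assume that $B_0\ge B_*$. Let $\mG_B$ be the set of $(t,\omega)$ such that $(t_{B'},\omega)$ is good at level $B'$ for all $B_0\le B'\le B$. These sets decrease with $B$, and \eqref{eqRegular} bounds the probability of their complements. The section of $\mG_B$ at time $t$ is constant on each dyadic interval of length $2^{-B}$. Define $\lambda_{t,B}$ like $\lambda^F_t$, with $F$ restricted to this section. We will show that
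\begin{equation}\label{eqOneScale}
\int_0^1\|(\varphi_{B+1}-\varphi_B)*\lambda_{t,B}\|\,dt\le CR^{-\zeta/2}.
\end{equation}
Granting this, write
\[
\varphi_{B+1}*\lambda_{t,B+1}-\varphi_B*\lambda_{t,B}=\varphi_{B+1}*(\lambda_{t,B+1}-\lambda_{t,B})+(\varphi_{B+1}-\varphi_B)*\lambda_{t,B}.
\]
Sum over $B_0\le B<B_1$, and restore the removed mass at the two ends. The result is
\[
\int_0^1\|(\varphi_{B_1}-\varphi_{B_0})*\lambda^F_t\|\,dt\le2\|\varphi\|_1\BP(\mG_{B_1}^c)+C2^{-cB_0}.
\]
The proposition follows as $B_1\to\infty$, by lower semicontinuity of total variation and Fatou's lemma.

\emph{Localization.} It suffices to prove \eqref{eqOneScale} with the time average taken over one dyadic interval $[t_0,t_0+2^{-B})$, and with $\mu$ conditioned on one $\bc$-cell at time $t_0$. Let $P\in\mP_m$ be the polynomial whose derivatives at $t_0$ are given by the center of that cell. Set
\[
y_\omega(t)=2^{mB}(x_\omega-P)(t_0+2^{-B}t),\qquad0\le t\le1 .
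\]
Then $(y_\omega^{(j)}(0))_{j\le m}\in[-1/2,1/2)^{m+1}$ and $|y_\omega^{(m+1)}|\le2^{-B}\le R^{-4}$. In these coordinates, $\varphi_{B+1}-\varphi_B$ becomes a function $\psi$ with
\[
\hat\psi(\xi)=0\ \text{ for }|\xi|\le R^2,\qquad\|\psi\|_1\le C,\qquad\|\nabla\psi\|_1\le CR^2,\qquad\int_{|z|>1}|\psi|\le CR^{-2}.
\]

\emph{Discretization.} Divide $[-1/2,1/2)^{m+1}$ into cubes $S\times V$ of side $R^{-4}$, where $V$ is an interval with midpoint $v$. Let $\pi_v$ be the conditional probability that $y_\omega^{(m)}(0)\in V$. Let $g_v$ be the function on $\BR^m$ that is constant on each $S$, and whose integral over $S$ is the conditional integral of $F1_{\mG_B}$ over the states with initial jet in $S\times V$.

A cube can contribute only if it contains a good point. The first inequality in \eqref{eqGood} thus gives $\|g_v\|_\infty\le R^\zeta\pi_v$. Since also $\|g_v\|_1\le\pi_v$, we have $\|g_v\|_2\le R^{\zeta/2}\pi_v$. The second inequality gives, for every $v$,
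\[
\sum_{v':\ |v'-v|\le1/R,\ g_{v'}\ne0}\pi_{v'}\le3R^{-2\zeta}.
\]

The vector $(y_\omega^{(j)}(t))_{j<m}$ equals $A_tT_ty_\omega$, where the matrix $A_t$ has determinant 1 and $\|A_t^{\pm1}\|\le e$. By \eqref{eqTaylor}, moving mass a distance $O(R^{-4})$ turns the localized measure at time $t$ into the density
\[
f_t(z)=\sum_vg_v\bigl(A_t^{-1}z-v\Gamma(t)\bigr).
\]
This changes its convolution with $\psi$ by $O(R^{-2})$ in $L^1$. The $f_t$ have uniformly bounded supports and $\|f_t\|_1\le1$, so $\|\psi*f_t\|_1\le C\|\psi*f_t\|_2+CR^{-2}$.

\emph{Oscillation in time.} Plancherel's theorem and \eqref{eqVdC} give
\begin{align*}
\int_0^1\|\psi*f_t\|_2^2\,dt
&\le C\int_{|\xi|\ge R^2/e}\int_0^1\Bigl|\sum_v\hat g_v(\xi)e^{-iv\xi\cdot\Gamma(t)}\Bigr|^2dt\,d\xi\\
&\le C\sum_{v,v'}(1+R^2|v-v'|)^{-1/m}\|g_v\|_2\|g_{v'}\|_2
\le CR^\zeta\bigl(R^{-2\zeta}+R^{-1/m}\bigr).
\end{align*}
In the last step the sum was split at $|v-v'|=1/R$. Since $2\zeta<1/m$, the bound is $CR^{-\zeta}$, which proves \eqref{eqOneScale}.
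\end{proof}

\subsection{\label{secMain}Perfect prediction and loss of predictability}

The two sides of the analysis combine into the main result.

\begin{thm}\label{thmMain}
Let $\Phi^t$ be a measure-preserving flow, let $h$ be any observable that is smooth along the flow, and let $m\ge1$.
\begin{enumerate}[(i),wide]
\item Suppose that $D<m$ a.e. Then every $X_\ell$ is a.e.\ equal to a measurable function of $X_m$. In particular, there is a Borel function $f$ such that
\[
x_\omega^{(m)}(t)=f\bigl(x_\omega(t),\ldots,x_\omega^{(m-1)}(t)\bigr)\qquad\text{for a.e. }(t,\omega).
\]
If $h$ is analytic along the flow, then $\sigma_{\tau,m}=0$ for every $\tau\in\BR$, both for $Y=h$ and for every $Y\in L^2(\mu)$ that is a function of the signal.
\item Suppose that $D>m$ a.e. Then $\mu_m$ is absolutely continuous, and for every $Y\in L^2(\mu)$ the set $\{Z_\tau:\tau\in\BR\}$ is relatively compact in $L^2(\mu_m)$. If the flow is mixing,
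\[
\lim_{\tau\to\infty}\|\Pi_mU^\tau Y-\BE Y\|_{L^2(\mu)}=0,\qquad\lim_{\tau\to\infty}\sigma_{\tau,m}=\var Y .
\]
For a general flow, let $Y_p$ be the projection of $Y$ onto the closed span of the Koopman eigenfunctions. Then
\[
\lim_{T\to\infty}\frac1T\int_0^T\|\Pi_mU^\tau(Y-Y_p)\|_{L^2(\mu)}^2\,d\tau=0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) For every $\ell\ge m$ we have $D_\ell<\ell$ a.e. By Proposition~\ref{propClosure}, $X_{\ell+1}$ is a.e.\ a function of $X_\ell$, and by induction a function of $X_m$. Almost every conditional measure of $\mu$ given $X_m$ is thus carried by states whose signals share one Taylor series. In the analytic case these signals coincide, so $U^\tau Y$ is a.e.\ a function of $X_m$.

(ii) Given $\varepsilon>0$, choose $\ell$ and $\alpha$ with $\mu\{D_\ell\le m+2\alpha\}<\varepsilon/(4\|\varphi\|_1)$. Apply Proposition~\ref{propSmooth} with $B_0$ large, and undo the normalization of $h$. This gives a Schwartz function $\chi$ with $\|\chi\|_1=\|\varphi\|_1$ and
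\[
\int_0^1\|\lambda_t^F-\chi*\lambda^F_t\|\,dt\le\varepsilon\qquad\text{whenever }|F|\le1 .
\]
For $F=1$, invariance gives $\lambda_t^F=\mu_m$. So $\mu_m$ is a limit of integrable functions in total variation, and is absolutely continuous.

Next let $|Y|\le1$ and $F=U^\tau Y$. Invariance now gives $\lambda_t^F=Z_{\tau-t}\mu_m$. Hence $\mathcal E(\tau)=\|Z_\tau\mu_m-\chi*(Z_\tau\mu_m)\|$ has integral at most $\varepsilon$ over every interval of length 1. Conditional expectation contracts $L^1$, so averaging over an interval of length $r\le1$ yields
\begin{equation}\label{eqSup}
\sup_\tau\mathcal E(\tau)\le\varepsilon/r+(1+\|\varphi\|_1)\sup_{|t|\le r}\|U^tY-Y\|_{L^1(\mu)} .
\end{equation}
This is arbitrarily small if we choose first $r$ and then $\varepsilon$. The measures $Z_\tau\mu_m$ have norm at most 1 and a common compact support, so their convolutions with $\chi$ form a relatively compact subset of $L^1(\BR^m)$. Therefore $\{Z_\tau\}$ is totally bounded in $L^1(\mu_m)$. It is also totally bounded in $L^2(\mu_m)$, because $|Z_\tau|\le1$. The same follows for any $Y\in L^2(\mu)$ by truncation, since the operators $\Pi_mU^\tau$ are contractions.

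Under mixing, $\Pi_mU^\tau Y$ converges weakly to $\BE Y$, and relative compactness turns this into norm convergence. In general, $Y-Y_p$ has continuous spectral measure. By Wiener's lemma, each inner product $\langle g,\Pi_mU^\tau(Y-Y_p)\rangle$ tends to zero in mean square over $[0,T]$. A relatively compact set is uniformly approximated by its image under a finite-rank orthogonal projection, and the last claim follows.
\end{proof}

Combining the theorem with Lemma~\ref{lemDim} gives a zero--one law.

\begin{cor}\label{corSmooth}
Let $\mu$ be a compactly supported ergodic measure of a real analytic flow on a manifold. Let $h$ be any real analytic function, and take $Y=h$. If $m>\dim_H\mu$, then $\sigma_{\tau,m}=0$ for all $\tau$. If $m<\dim_H\mu$, the flow is mixing, and the rank condition holds, then $\sigma_{\tau,m}\to\var h$ as $\tau\to\infty$.
\end{cor}

Under the hypotheses of the convergence theorem in \cite{AG}, the mean square error of KAF tends to $\sigma_{\tau,m}$ as first the sample size and then the number of eigenfunctions tend to infinity. Above the threshold, KAF is therefore asymptotically exact at each sampled lead time. Below it, no choice of kernel and no amount of training data preserves skill at long leads.

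\section{\label{secExt}Extensions}

\subsection{Exponential loss of skill}

Theorem~\ref{thmMain}(ii) becomes quantitative when the correlation dimension of some jet exceeds $m$.

\begin{prop}
Suppose that $(\mu_\ell\times\mu_\ell)\{|z-z'|\le r\}\le Cr^{m+3\alpha}$ for some $\ell>m$, some $\alpha\in(0,1)$, and all $r>0$. Let $Y$ be bounded, with $\|U^tY-Y\|_{L^1}\le C|t|$. Assume that
\[
\Bigl|\int(g\circ X_m)(U^\tau Y-\BE Y)\,d\mu\Bigr|\le Ce^{-c\tau}\|g\|_{C^1},\qquad g\in C^1_b(\BR^m),\ \tau\ge0 .
\]
Then $\|Z_\tau-\BE Y\|_{L^2(\mu_m)}$ decays exponentially in $\tau$. For each $\Delta t>0$ and $\mu_m$-a.e.\ $z$, the sequence $|Z_{q\Delta t}(z)-\BE Y|$ also decays exponentially in $q$.
\end{prop}

\begin{proof}
We may assume that $\BE Y=0$ and $|Y|\le1$. The hypothesis gives $\BE p_{b\one_\ell}\le C2^{-(m+3\alpha)b}$, so $\Theta(u)\le C2^{-\alpha u}$ by Markov's inequality. Proposition~\ref{propSmooth} and \eqref{eqSup}, with $\chi=\varphi_B$ and $r=\sqrt\varepsilon$, give $\|Z_\tau\mu_m-\varphi_B*(Z_\tau\mu_m)\|\le C2^{-cB}$ uniformly in $\tau$. Decay of correlations bounds $\varphi_B*(Z_\tau\mu_m)$ pointwise by $C2^{CB}e^{-c\tau}$, and its $L^1$ norm outside $[-2,2]^m$ is $O(2^{-B})$. Taking $B$ to be a small multiple of $\tau$ gives exponential decay in $L^1(\mu_m)$, and hence in $L^2(\mu_m)$. The pointwise statement follows from Borel--Cantelli.
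\end{proof}

For the given response, this is exponential conditional mixing \cite{Wormell} on almost every level set of $X_m$.

\subsection{Delay-coordinate maps}

Suppose that the covariate is instead $(x_\omega(0),x_\omega(-\Delta t),\ldots,x_\omega(-(m-1)\Delta t))$. If $h$ is analytic along the flow and $D<m$ a.e., the intrinsic error in forecasting $h$ at any fixed lead time tends to zero as $\Delta t\to0$. To see this, approximate $Z_\tau$ in $L^2(\mu_m)$ by a bounded continuous function, and evaluate it on the backward difference quotients, which converge uniformly to $X_m$. The first example in Section~\ref{secApps} shows that the error need not vanish for every $\Delta t$.

\subsection{Non-stationary signals}

The proofs of Propositions~\ref{propBroad} and~\ref{propSmooth} do not use the flow. They apply to any measurable family of smooth functions $x_\omega$ on $[0,1]$ with uniform bounds on each derivative. Suppose that, for a.e.\ $(t,\omega)$, the law of some jet at time $t$ has lower local dimension greater than $m$ at the jet of $x_\omega$. Taking $F=1$ in Proposition~\ref{propSmooth} shows that the law of $(x^{(j)}_\omega(t))_{j<m}$ is absolutely continuous for a.e.\ $t$. The special case $x_\omega(t)=\omega\cdot\gamma(t)$, with $\gamma$ a nondegenerate curve, recovers the absolute continuity in \cite{JO}, although not the $L^q$ bounds proved there.

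\section{\label{secApps}Applications}

\subsection{Rotation of the circle}

Let $\Phi^t\omega=\omega+t\bmod2\pi$ and $h(\omega)=\cos\omega$, as in \cite{AG}. Here $D=1$, and the closed equation of order two is $\ddot x=-x$. There is no closed equation of order one, so the strict inequality in Theorem~\ref{thmMain}(i) is necessary. With lag $\Delta t=\pi$, any number of delays carries only the information in $\cos\omega$. A statement for every observable therefore cannot also hold for every lag.

\subsection{The Lorenz 63 attractor}

Consider
\[
\dot\omega^1=10(\omega^2-\omega^1),\qquad\dot\omega^2=\omega^1(28-\omega^3)-\omega^2,\qquad\dot\omega^3=\omega^1\omega^2-\tfrac83\omega^3 .
\]
We use the following known facts. The system has a compact attractor with a physical measure $\mu$ \cite{Tucker}, which is mixing \cite{LMP}. The measure is exact dimensional, with dimension $2+\Lambda_+/|\Lambda_-|$, where $\Lambda_-<0<\Lambda_+$ are the nonzero Lyapunov exponents \cite{Steinberger,AGP}. Since $\Lambda_++\Lambda_-=-41/3$, we have $2<\dim_H\mu<3$.

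By Corollary~\ref{corSmooth}, every real analytic function $h$ on $\BR^3$ is predicted without error, at all lead times, from $(h,\dot h,\ddot h)$. This includes $h=\omega^3$, which is invariant under the symmetry $(\omega^1,\omega^2)\mapsto(-\omega^1,-\omega^2)$ and so never determines the state.

Suppose in addition that the Jacobian determinant of $X_3$ is not identically zero. For $h=\omega^1$, for example, it equals $-100\,\omega^1$. Its zero set then has Hausdorff dimension at most 2 and is $\mu$-null, so the rank condition holds. Hence $(h,\dot h)$ has a density, and
\[
\bigl\|\BE[U^\tau Y\mid h,\dot h]-\BE Y\bigr\|_{L^2(\mu)}\to0\qquad\text{for every }Y\in L^2(\mu).
\]
The same limit follows when conditioning on $h$ alone, which is the partially observed experiment of \cite{AG}. The attractor has dimension close to $2.06$, and this small excess over 2 suffices to remove all long-range skill from two coordinates.

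\subsection{High-dimensional models}

The Hausdorff dimension of a compactly supported ergodic measure of a smooth flow is at most its Lyapunov (Kaplan--Yorke) dimension $D_{\mathrm{KY}}$ \cite{Ledrappier}. Consider any analytic system of ordinary differential equations, such as the Lorenz 96 model or a Galerkin truncation of the Navier--Stokes equations, with such a measure. By Corollary~\ref{corSmooth}, the first $\lfloor D_{\mathrm{KY}}\rfloor+1$ derivative coordinates of any one model variable almost surely determine its future. This holds whatever the number of model variables, and needs no rank condition.

\section{\label{secConc}Conclusions}

For derivative coordinates, the dimension of a scalar signal separates exact closure from complete loss of skill under mixing, and no observable is exceptional. Above the dimension, an undetermined next derivative would force the observed coordinates to fill too many dimensions. Below it, the regression functions at all lead times lie in a compact set, so the weak convergence found in \cite{AG} becomes convergence in norm.

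Three questions are not settled here. The first is the critical case $m=D$. The second is whether the threshold holds for equally spaced delays of a given analytic observable, for almost every lag. The third is the regularity of the closure $f$, which we know only to be measurable, and on which finite-sample error bounds would depend.

\appendix

\section{\label{app}Technical results}

Throughout the appendix, $1\le k\le N$ is fixed, $Q=Q_k$, and constants depend only on $N$.

\subsection{A weighted inequality}

Let $\theta=\frac12+\frac1{4k^2}$ and $\gamma=1-\frac1{2\theta}>0$. Suppose that $|v_1-v_2|\ge\beta$, where $0<\beta\le1$. Let $g_1,g_2\ge0$ be bounded and compactly supported on $\mP_k$, and write $\tilde g_i(t,P)=g_i(P-v_i\Gamma(t))$ on $[0,1]\times\mP_k$. By Plancherel's theorem and \eqref{eqVdC},
\[
\iint(\tilde g_1\tilde g_2)^\theta\,dP\,dt\le\frac C\beta\int\bigl|\widehat{g_1^\theta}\bigr|\,\bigl|\widehat{g_2^\theta}\bigr|\,(1+|\xi|)^{-1/k}\,d\xi\le\frac C\beta\bigl(\|g_1\|_1\|g_2\|_1\bigr)^\theta .
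\]
The last step uses H\"older's inequality, the fact that $(1+|\xi|)^{-1/k}\in L^{2k^2}(\BR^k)$, and the Hausdorff--Young inequality on $L^{1/\theta}$. This is a non-sharp form of the classical $L^p$-improving property of curves; see \cite{TW}. A further application of H\"older's inequality gives, for every $W\ge0$,
\begin{equation}\label{eqWeighted}
\iint W^\gamma\sqrt{\tilde g_1\tilde g_2}\,dP\,dt\le\frac C\beta\|W\|_1^\gamma\sqrt{\|g_1\|_1\|g_2\|_1}.
\end{equation}

\subsection{A bilinear estimate for tiles}

A \emph{curve} will mean a function $y\in C^k[0,1]$ with $|y^{(j)}|\le11$ for $j\le k$. For an interval $I$ with left endpoint $t_I$, put $T_Iy=T_{t_I}y$ and
\[
|P|_I=\max_{j<k}|I|^{j-k}|P^{(j)}(t_I)|,\qquad P\in\mP_k .
\]
If $I'\subset I$ and $|I'|=\rho|I|$, Taylor's formula gives
\begin{equation}\label{eqNorms}
|P|_I\le e\rho\,|P|_{I'},\qquad|P|_{I'}\le e\rho^{-k}|P|_I,\qquad|T_Iy-T_{I'}y|_I\le11 .
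\end{equation}

Let $K\ge8$ be an integer. A \emph{tile} of level $l$ is a pair $q=(I,P)$, where $I\subset[0,1)$ is a $K$-adic interval of length $K^{-l}$, and the normalized coefficients $|I|^{j-k}P^{(j)}(t_I)$ of $P\in\mP_k$ are integers. Any polynomial determines a \emph{nearest tile} over $I$ by rounding these coefficients. The \emph{parent} of a tile $(I',P')$ is the tile nearest to $P'$ over the parent interval of $I'$. A curve \emph{passes through} $(I,P)$ if $|T_Iy-P|_I\le110$. The definitions and \eqref{eqNorms} give three facts:
\begin{enumerate}[(a)]
\item Over each interval, a curve passes through at most $C$ tiles.
\item A curve passing through a tile passes through its parent, because $11+110e/K+\frac12\le110$.
\item If $(I'',P'')$ descends from $(I',P')$, then $|P''-P'|_{I'}\le1$, by summing a geometric series.
\end{enumerate}
For a measure $\nu$ on curves, let $\nu(q)$ be the mass of the curves passing through $q$.

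\begin{lem}\label{lemBilinear}
Let $\nu_1,\nu_2$ be measures of mass at most 1 on curves. Suppose that $\nu_i$ is carried by curves with $|y^{(k)}-v_i|\le K^{-k}$ on $[0,1]$, where $|v_1-v_2|\ge\beta$ and $0<\beta\le1$. For $q=(I,P)$, put $\mA(q)=|I|\sqrt{\nu_1(q)\nu_2(q)}$. If $E$ is a finite set of tiles of level $n\ge k$, and $|E|=K^{-n(Q+1)}\#E$, then
\[
\sum_{q\in E}\mA(q)\le K^C(C/\beta)^n|E|^{\gamma/k}.
\]
\end{lem}

\begin{proof}
Let $\mathcal N(q)$ be the number of tiles of $E$ that descend from $q$ or equal $q$. For a child $q'$ of $q$, set $W(q')=K^{Q+1}\mathcal N(q')/\mathcal N(q)$, with $W(q')=0$ if $\mathcal N(q)=0$. The weights of the children of a tile sum to at most $K^{Q+1}$.

By (a), (b), and the Cauchy--Schwarz inequality,
\begin{equation}\label{eqTrivial}
\sum_{q'\text{ child of }q}\mA(q')\le C\mA(q),\qquad\sum_{q\text{ of level }0}\mA(q)\le C .
\end{equation}
We claim that, for every tile $q$ of level $l\le n-k$,
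\begin{equation}\label{eqStep}
\sum_{q''}W(q')^\gamma\mA(q'')\le\frac C\beta\,\mA(q).
\end{equation}
Here $q''$ ranges over the descendants of $q$ at level $l+k$, and $q'$ is the tile of level $l+1$ in the line of descent.

To prove the claim, write $q=(I,P)$ and replace each curve or polynomial $y$ by $|I|^{-k}(y-P)(t_I+|I|\,\cdot)$. This preserves $k$-th derivatives and the norms in \eqref{eqNorms}, divides every $\mA$ by $|I|$, and takes $q$ to $([0,1),0)$. Put $\rho=K^{-k}$, and divide $[0,1)\times\mP_k$ into cubes $S$ of side $\rho$. Assign $q''=(I'',P'')$ to the cube containing $I''\times\{P''\}$. On each cube, let $W_*$ be the largest weight $W(q')$ among the tiles assigned to it, or 0 if there are none.

By (c) and \eqref{eqNorms}, a cube receiving a tile $q''$ in the line of $q'=(I',P')$ lies in $I'\times\{P:|P-P'|_{I'}\le4\}$. This set has volume $8^kK^{-Q-1}$. Summing over $q'$ gives $\|W_*\|_1\le C$.

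By \eqref{eqTaylor} and \eqref{eqNorms}, a curve of family $i$ that passes through a tile assigned to $S$ satisfies $|T_0y+v_i\Gamma(t)-P|\le C\rho$ for all $(t,P)\in S$. With this same constant, define
\[
g_i(P)=\rho^{-k}\nu_i\{y\text{ passing through }q:|T_0y-P|\le C\rho\},
\]
so that $\|g_i\|_1\le C\nu_i(q)$. Facts (a) and (b) and Cauchy--Schwarz give
\[
\sum_{q''\text{ assigned to }S}\mA(q'')\le C\iint_S\sqrt{\tilde g_1\tilde g_2}\,dP\,dt .
\]
Multiplying by $W_*^\gamma$, summing over $S$, and applying \eqref{eqWeighted} proves \eqref{eqStep}.

For a tile $q_n$ of level $n$, let $q_l$ be its ancestor of level $l$. For each residue $j$ modulo $k$, put
\[
W_j(q_n)=\prod_{\substack{0\le l\le n-k\\ l\equiv j\ (\mathrm{mod}\ k)}}W(q_{l+1}).
\]
Sum upward from level $n$, using \eqref{eqStep} on the disjoint blocks of levels from $l$ to $l+k$, and \eqref{eqTrivial} on the remaining levels. This gives
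\[
\sum_{q_n}W_j(q_n)^\gamma\mA(q_n)\le(C/\beta)^n .
\]
If $q_n\in E$, then $\prod_{l=1}^nW(q_l)=K^{n(Q+1)}/\mathcal N(q_0)\ge1/|E|$. The product $\prod_jW_j(q_n)$ omits only $k-1$ of these factors, each at most $K^{Q+1}$. Hence $W_j(q_n)\ge K^{-C}|E|^{-1/k}$ for some $j$. Summing the last display over $j$ completes the proof.
\end{proof}

\subsection{\label{appBroad}Proof of Proposition~\ref{propBroad}}

Write $\bb'=\bb-s\bd_k$. We will take $\eta\le1/2$. Since $p_\bb\le p_{\bb'}$, the event is null when $A>2^{sQ}$. By enlarging $C_1$, we may therefore assume that $s/\Delta$ exceeds any given constant. Put
\[
\kappa=\lceil\sqrt{\Delta s}\,\rceil,\qquad K=2^\kappa,\qquad n=\lfloor s/\kappa\rfloor,\qquad\delta=K^{-n}.
\]
Then $\kappa\ge\Delta+2$, $n\ge k$, $K^k\le2^s$, and $2^{-s}\le\delta\le K2^{-s}$.

\paragraph*{Localization}
All gaps of $\bb'$ are at most $a_0-s$. Fix a dyadic interval $I\subset[0,1)$ of length $r=2^{s-a_0}$, and a $\bb'$-cell $\Sigma$. Let $\Omega_0$ and $\Omega_1$ be the sets of states whose jets at time $t_I$ lie in $\Sigma$ and in its concentric dilate $7\Sigma$, respectively. Assume that $\mu(\Omega_0)>0$, and let $\nu=\mu(\,\cdot\mid\Omega_1)$. The dilates have bounded overlap. So it suffices to bound the part of the event in $I\times\Omega_0$, measured with $|I|^{-1}dt\,d\nu$.

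By Lemma~\ref{lemBasic}(i), a state that shares a $\bb'$-cell with a state of $\Omega_0$ at some time in $I$ belongs to $\Omega_1$. Also, at each time in $I$, the states of $\Omega_0$ occupy at most $C$ such cells. The points with $p_{\bb'}<A^{-1/2}\mu(\Omega_1)$ therefore have measure $O(A^{-1/2})$, and we discard them. At each remaining point of the event, the states sharing its $\bb$-cell have $\nu$-measure at least $A^{1/2}2^{-sQ}$.

\paragraph*{Rescaling}
Fix $\omega_*\in\Omega_0$. For $\omega\in\Omega_1$, set
\[
y_\omega(u)=2^{b_0'}(x_\omega-x_{\omega_*})(t_I+ru),\qquad0\le u\le1 .
\]
For $j\le k$, this multiplies the $j$-th derivative by $2^{b'_j}$. Lemma~\ref{lemBasic}(i) with $M=4$ shows that $y_\omega$ is a curve, and that
\[
|y_\omega^{(k+1)}|\le11\cdot2^{a_k+s-a_0}\le11\cdot2^{-2s}\le K^{-k}/2 .
\]
In the new coordinates, a $\bb$-cell has side $2^{-(k-j)s}\le\delta^{k-j}$ in coordinate $j\le k$.

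Let $q(u,\omega)$ be the tile of level $n$ nearest to $T_{I'}y_\omega$ over the interval $I'$ containing $u$. By Taylor's formula, every curve that shares the $\bb$-cell of $\omega$ at time $u$ passes through $q(u,\omega)$, since $22e+\frac12\le110$. At the remaining points of the event, this tile therefore belongs to
\[
E=\{q\text{ of level }n:\nu(q)\ge A^{1/2}2^{-sQ}\}.
\]
By (a), $\#E\le C\delta^{-1}2^{sQ}A^{-1/2}$, so $|E|\le K^CA^{-1/2}$.

\paragraph*{Use of broadness}
Split $\nu=\sum_v\nu_v$ according to the interval of length $K^{-k}$, with midpoint $v$, that contains $y_\omega^{(k)}(0)$. There are $O(K^k)$ pieces, and $|y^{(k)}-v|\le K^{-k}$ on $[0,1]$ for the curves in piece $v$.

Consider a remaining point $(u,\omega)$, with $\omega$ in piece $v_1$ and with $q(u,\omega)=q$. By broadness and the pigeonhole principle, there is a piece $v_2$ such that
\[
|v_1-v_2|\ge2^{-\Delta}-2K^{-k}\ge2^{-\Delta-1},
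\]
and such that the states sharing the $\bb$-cell of $\omega$ have $\nu$-measure at most $CK^k\nu_{v_2}(q)$.

Now fix $u$, $q$, $v_1$, and $v_2$. The states $\omega$ just described have measure at most $\nu_{v_1}(q)$. They also occupy at most $CK^Q$ of the $\bb$-cells. Indeed, coordinate $j<k$ ranges over an interval of length $C\delta^{k-j}$, and each other coordinate ranges over $O(1)$ side lengths. Their measure is thus also at most $K^C\nu_{v_2}(q)$, and hence at most $K^C\sqrt{\nu_{v_1}(q)\nu_{v_2}(q)}$.

Integrate in $u$, sum over $q\in E$ using Lemma~\ref{lemBilinear} with $\beta=2^{-\Delta-1}$, and sum over $v_1$ and $v_2$. The remaining points have total measure at most
\[
K^C(C2^\Delta)^nA^{-\gamma/(2k)} .
\]
Since $\kappa\le2\sqrt{\Delta s}$ and $n\Delta\le\sqrt{\Delta s}$, this is at most $2^{C\sqrt{\Delta s}}A^{-\gamma/(2k)}$. The proposition follows, with $\eta$ the least value of $\gamma/(2k)$ over $k\le N$. \qed

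\end{document}
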